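# A Square-root Law for First-crossing Thresholds in Partial AUC Maximization from Positive-unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial AUC (pAUC) measures how well a classifier detects positives when its false positive rate (FPR) lies in a range $[\alpha,\beta]$. Kumagai et al. (2026) maximize a sigmoid-smoothed pAUC from positive and unlabeled (PU) data, placing each threshold where an estimated FPR first reaches its target. Their guarantee is derived for classes of finite VC dimension, whereas a norm bound suffices in supervised learning. In this paper, we determine what their method achieves under a norm bound. Let $\pi$ be the known class-prior, $\kappa=2\pi/((1-\pi)(\beta-\alpha))$, and $0<\ell<\min\{1/\kappa,\kappa/4\}$. If a bounded class with vanishing Rademacher complexity contains a tie-free score function with smoothed loss $\ell$, then the maximizer of their objective has asymptotic smoothed loss at most $\sqrt{\kappa\ell}$. For $\beta\le1/4$, norm-bounded kernel classifiers show that this bound is sharp, including its constant, so the method is inconsistent. If also $\kappa>2$, gradient descent from zero can remain at pAUC near zero on high-dimensional data that are separable with a constant margin. For $\beta\le 1/4$, no threshold rule that uses only ranks restores uniform convergence. Thresholds that minimize a quantile loss do restore it, at a dimension-free rate.

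## 1 Introduction

When false alarms are costly, classifiers are often compared by the pAUC over a range of small FPRs. Training for this metric involves two tasks: finding the score thresholds that delimit the range, and ranking positives above the negatives between those thresholds.

Kumagai et al. (2026) carried out both tasks without labeled negatives. They estimate the FPR by a difference of two empirical distributions and take the lowest training score at which this estimate is at most the target. We call this the *first-crossing rule*. They proved that the resulting unsmoothed pAUC estimator converges uniformly over classes of finite VC dimension.

However, their training objective is a smoothed estimator, intended also for kernel classifiers and neural networks. Such models are usually controlled through norms. Since smooth losses normally admit dimension-free bounds, one might expect that the VC condition can be removed.

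In this paper, we show that it cannot, and we compute the worst-case cost. The estimated FPR is not monotone. If many positives have almost equal scores, an arbitrarily small perturbation can put the labeled ones just above the unlabeled ones. This creates a narrow dip in the estimated FPR. The first-crossing rule stops at the dip, and all negatives above it disappear from the objective. For example, when $\pi=0.2$ and $[\alpha,\beta]=[0,0.1]$, the learned classifier can have limiting pAUC below $0.03$ although its class contains one with pAUC $0.81$.

We make the following contributions: (1) We prove the upper bound $\sqrt{\kappa\ell}$ stated in the abstract (Theorem 5.6) and match it on a fixed distribution (Theorem 5.8). In dimension $d$, the method needs $\Omega(d\kappa^2/\epsilon^2)$ labeled positives for a fixed small excess loss $\epsilon$ as $d\to\infty$, despite a norm bound (Theorem 5.9). (2) For $\kappa>2$, we show that gradient descent from zero, with all labeled positives in each batch, can fail on separable data (Theorem 5.10). (3) We rule out dimension-free uniform convergence for every rank-based threshold rule (Theorem 5.11) and obtain it with a rule that uses the score values (Theorem 5.3). These lower bounds assume $\beta\le1/4$, which includes every range tested by Kumagai et al. (2026).

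## 2 Related Work

For supervised pAUC maximization, Narasimhan & Agarwal (2017) gave VC bounds, and Kar et al. (2014) and Shao et al. (2022) gave generalization bounds for surrogate losses. With labeled negatives, the empirical FPR is monotone and crosses each level once. Thus, the difficulty studied here does not occur.

Rewriting a risk with PU data (du Plessis et al., 2015) yields norm-based bounds for classification and for the full AUC (Kiryo et al., 2017; Sakai et al., 2018; Xie et al., 2024). Kiryo et al. (2017) observed that flexible models overfit by making the rewritten risk negative. On a fixed norm ball, that effect vanishes as the sample grows. In contrast, the effect in this paper persists in the limit. The closest work is Kumagai et al. (2026). Our examples do not contradict their theorems, because the dimension is infinite or grows with the sample.

Our remedy uses the classical variational description of quantiles (Koenker & Bassett, 1978; Rockafellar & Uryasev, 2000). It has been applied to the supervised pAUC (Zhu et al., 2022; Shao et al., 2022) and to signed weights (Abadie et al., 2002). Patra & Sen (2016) monotonize a signed distribution estimate by isotonic regression over ranks; thresholds obtained in that way fall under Theorem 5.11. Our examples use extra coordinates that record the sample, a device known from stochastic convex optimization (Shalev-Shwartz et al., 2010).

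## 3 Preliminaries

This section recalls the pAUC and the estimator of Kumagai et al. (2026). Let $p^{\rm p}$ and $p^{\rm n}$ be the positive and negative distributions, and let $p=\pi p^{\rm p}+(1-\pi)p^{\rm n}$ with $0<\pi<1$. For $0\le\alpha<\beta<1$, put
$$w=\beta-\alpha,\qquad \lambda=\frac{\pi}{1-\pi},\qquad \kappa=\frac{2\lambda}{w}.$$
For a score function $s$, let $F(t)=p^{\rm n}(s>t)$ and $F^{-1}(u)=\inf\{t:F(t)\le u\}$. Then
$${\rm pAUC}(s)=\frac1w\int_\alpha^\beta p^{\rm p}\big(s>F^{-1}(u)\big)\,du .$$
Let $\sigma(t)=1/(1+e^{-t})$, $g(t)=\mathbb E_{p^{\rm p}}\,\sigma(t-s(x))$, and $\psi(u)=\min\{1,(u-\alpha)_+/w\}$. One minus the smoothed pAUC is the *smoothed loss*
$$L(s)=\frac1w\int_\alpha^\beta g(F^{-1}(u))\,du=\int\psi(F)\,dg. \tag{1}$$

The data are $N^{\rm p}\ge2$ draws from $p^{\rm p}$ and $N$ draws from $p$, all independent. Sort their $n=N+N^{\rm p}$ scores as $v_1\ge\dots\ge v_n$. Give instance $k$ the weight $m_k=m:=1/((1-\pi)N)$ if it is unlabeled and $m_k=-\lambda/N^{\rm p}$ otherwise. Let $S_k=m_1+\dots+m_k$, so that $S_0=0$ and $S_n=1$. The estimated FPR is $\hat F(t)=\sum_{k:v_k>t}m_k$.

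A *window* $\{i,\dots,j\}$ defines the empirical loss
$$\hat L_{i,j}(s)=1-\frac1w\sum_{k=i}^jm_k\bar\sigma_k, \tag{2}$$
where $\bar\sigma_k$ averages $\sigma(s(x^{\rm p})-v_k)$ over the labeled positives other than instance $k$.

We call $k$ a *$\gamma$-crossing* if $S_{k-1}\le\gamma<S_k$. The first-crossing rule chooses the crossing with the lowest score:
$$k_\gamma=\max\{k\le n:S_{k-1}\le\gamma\},\qquad \hat t_\gamma=v_{k_\gamma},\qquad \hat L=\hat L_{k_\alpha,k_\beta}.$$
For distinct scores, $\hat L$ is exactly the training loss of Kumagai et al. (2026). Tied instances may be sorted in any order. This convention prevents a constant function from selecting all instances and receiving the spurious estimate $1/(2w)$.

## 4 Proposed Method

We first specify the classes under study and then modify the threshold rule.

### 4.1 Problem Setting

The class-prior is known, and $\mathcal S$ is a class of functions with $|s|\le R$, where $R\ge1$. Our main example is the *linear ball of radius $R$*: instances lie in the unit ball of a Hilbert space, and $\mathcal S$ consists of the linear functionals of norm at most $R$. This includes norm-bounded kernel classifiers.

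Limits are taken as $N,N^{\rm p}\to\infty$, with $\alpha,\beta,\pi,R$ fixed. A *first-crossing minimizer* is any $\hat s\in\mathcal S$ with $\hat L(\hat s)\le\inf_{\mathcal S}\hat L+o(1)$. We call $s$ *tie-free* if $s(x)$ has no atoms under $p$. Suprema are assumed measurable.

### 4.2 pAUC Estimator with Quantile-loss Thresholds

The population threshold at level $\gamma$ minimizes $\rho_\gamma(t)=\gamma t+\mathbb E_{p^{\rm n}}(s(x)-t)_+$. We let $\check t_\gamma$ be the smallest minimizer of its PU estimate
$$\hat\rho_\gamma(t)=\gamma t+\sum_km_k(v_k-t)_+ .$$
This function is piecewise linear with right derivative $\gamma-\hat F(t)$. Hence, $\check t_\gamma$ is a training score and $\hat F(\check t_\gamma)\le\gamma<\hat F(\check t_\gamma-)$. The instances with this score therefore include a $\gamma$-crossing. Let $\check k_\gamma$ be the last one.

Since $\hat\rho_\beta(t)=\hat\rho_\alpha(t)+wt$, we have $\check t_\beta\le\check t_\alpha$. In case of equality, the tied block ends with $S_k>\beta$, so it contains a $\beta$-crossing at or after $\check k_\alpha$. Thus, $\check k_\alpha\le\check k_\beta$, and we define
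$$\check L=\hat L_{\check k_\alpha,\check k_\beta}.$$
After sorting, cumulative sums give both thresholds in linear time.

## 5 Theoretical Analysis

We first isolate the error caused by the thresholds and analyze $\check L$. Then, we prove matching bounds for first-crossing minimizers. Finally, we treat gradient descent and general rank-based rules.

### 5.1 Uniform Convergence of the Integrated FPR

Let $D_{\rm u}$ be the supremum, over $s\in\mathcal S$ and $t\in\mathbb R$, of the absolute difference between the unlabeled sample mean of $(s(x)-t)_+$ and its expectation. Define $D_{\rm p}$ in the same way for the positives, and set
$$\eta=\frac{D_{\rm u}+\pi D_{\rm p}}{1-\pi}+m+\frac{\lambda}{N^{\rm p}}.$$
For all $s$ and $t$,
$$\Big|\int_t^\infty(\hat F-F)(r)\,dr\Big|\le\frac{D_{\rm u}+\pi D_{\rm p}}{1-\pi}\le\eta. \tag{3}$$

**Lemma 5.1.** *Let $\mathfrak R_N=\mathbb E\sup_{s}|N^{-1}\sum_i\varepsilon_is(x_i)|$, with independent uniform signs $\varepsilon_i$. Then $\mathbb ED_{\rm u}\le4\mathfrak R_N+4R/\sqrt N$, which is at most $8R/\sqrt N$ for a linear ball. The same holds for $D_{\rm p}$ with the positive sample.*

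*Proof.* It suffices to consider $|t|\le R$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) each contribute a factor two and leave the class $\{s-t\}$. Its Rademacher complexity is at most $\mathfrak R_N+R/\sqrt N$. For a linear ball, Cauchy–Schwarz gives $\mathfrak R_N\le R/\sqrt N$. ∎

Let $\hat g$ be the empirical version of $g$. We use $0\le\hat g'\le1/4$ and $\int|\hat g''|\le\int|\sigma''|=1/2$. Define
$$L^\circ=\int\psi(F)\,d\hat g,\qquad H(a,b)=\hat g(b)+\frac1w\int_b^a(F-\alpha)\,d\hat g,$$
$$E_\gamma(t)=\int_t^\infty(F-\gamma)_+\,d\hat g+\int_{-\infty}^t(\gamma-F)_+\,d\hat g\ \ge 0.$$

**Lemma 5.2.** *For every $s\in\mathcal S$, we have $|L^\circ-L|\le D_{\rm p}/2$. If $i$ is an $\alpha$-crossing and $j\ge i$ is a $\beta$-crossing, then*
$$|\hat L_{i,j}-H(v_i,v_j)|\le\frac{2\eta}{w},\qquad H(v_i,v_j)=L^\circ+\frac{E_\beta(v_j)-E_\alpha(v_i)}{w}.$$

*Proof.* The identity $\sigma(v-t)=\int(v-r)_+\sigma''(r-t)\,dr$ gives $|\hat g-g|\le D_{\rm p}/2$. The first claim follows from Eq. (1).

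Put $a=v_i$ and $b=v_j$. In the sum in Eq. (2), write $m_k=S_k-S_{k-1}$ and replace $\bar\sigma_k$ by $1-\hat g(v_k)$. This changes the sum by at most $\lambda/(2N^{\rm p})$. Replacing $S_{i-1}$ by $\alpha$ and $S_j$ by $\beta$ changes it by at most $2m$. Since $\hat F=S_k$ on $[v_{k+1},v_k)$, summation by parts turns the modified sum into
$$w(1-\hat g(b))-\int_b^a(\hat F-\alpha)\,d\hat g .$$
By Eq. (3) and integration by parts, replacing $\hat F$ by $F$ costs at most
$$\frac{D_{\rm u}+\pi D_{\rm p}}{1-\pi}\Big(\hat g'(a)+\hat g'(b)+\int_b^a|\hat g''|\Big)\le\frac{D_{\rm u}+\pi D_{\rm p}}{2(1-\pi)}.$$
The three errors total at most $2\eta$.

Finally, let $V_\gamma(t)=\int_{-\infty}^t(F-\gamma)\,d\hat g=\int(F-\gamma)_+\,d\hat g-E_\gamma(t)$. The last claim follows from $wH(a,b)=V_\alpha(a)-V_\beta(b)$ and $w\psi(F)=(F-\alpha)_+-(F-\beta)_+$. ∎

Thus, a misplaced $\alpha$-threshold always lowers the estimated loss, and training rewards such a mistake.

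### 5.2 Finite-sample Error of the Proposed Estimator

**Theorem 5.3.** *We have $\sup_{\mathcal S}|\check L-L|\le D_{\rm p}/2+3\eta/w$. For a linear ball in any dimension,*
$$\mathbb E\sup_{\mathcal S}|\check L-L|\le\frac{4R}{\sqrt{N^{\rm p}}}+\frac{27R}{w(1-\pi)}\Big(\frac1{\sqrt N}+\frac{\pi}{\sqrt{N^{\rm p}}}\Big).$$

*Proof.* Since $F$ is non-increasing,
$$\rho_\gamma(t)-\min\rho_\gamma=\int_t^\infty(F-\gamma)_+\,dr+\int_{-\infty}^t(\gamma-F)_+\,dr\ \ge\ 4E_\gamma(t).$$
Eq. (3) gives $|\hat\rho_\gamma-\rho_\gamma|\le\eta$, so the left side is at most $2\eta$ at $\check t_\gamma$. Now apply Lemmas 5.2 and 5.1. ∎

Minimizers of $\check L$ over a linear ball therefore attain $\inf_{\mathcal S}L$ in the limit. The proof also covers $\pi=0$, which is supervised learning. There the crossing is unique and $\hat L=\check L$.

A standard two-point argument gives a lower bound for all estimators.

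**Proposition 5.4.** *Even for $s(x)=x$ on $\{-1,1\}$, every PU estimator of $L(s)$ has worst-case expected error at least a universal constant times*
$$\min\Big\{1,\ \frac1{w(1-\pi)}\Big(\sqrt{\frac\pi N}+\frac\pi{\sqrt{N^{\rm p}}}\Big)\Big\}.$$

*Proof.* Let $p^{\rm p}(1)=1/2-y$ and $p^{\rm n}(1)=\alpha+hw$. Then $L=hg(1)+(1-h)g(-1)$ increases with $y$. For $y\ge0$, it exceeds its value at $(y,h)=(0,0)$ by at least $h(\sigma(2)-\sigma(-2))/2$.

Taking $h=\min\{1,\lambda/(4w\sqrt{N^{\rm p}})\}$ and $y=hw/\lambda$ changes $p^{\rm p}$ but not $p$. Taking $y=0$ and $h=\min\{1,\sqrt{\pi/N}/(4w(1-\pi))\}$ changes $p$ but not $p^{\rm p}$. The $\chi^2$-divergences per observation are at most $4y^2$ and $4((1-\pi)hw)^2/\pi$, respectively. In both cases, the Kullback–Leibler divergence of the data is at most $1/4$. Pinsker's inequality bounds the total variation distance by $1/2$, and Le Cam's two-point method finishes the proof. ∎

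For example, if $w\le\lambda$, $N\ge N^{\rm p}/\pi^2$, and $N^{\rm p}\ge\kappa^2$, the two bounds agree up to a factor $O(R)$.

### 5.3 Upper Bound for First-crossing Minimizers

Fix $s\in\mathcal S$. Put $a=\hat t_\alpha$, $a'=a+\sqrt\eta$, and $\ell_s=\int_{-\infty}^{a'}\psi(F)\,d\hat g$. Let $\hat q$ be the fraction of labeled positives with scores in $[a,a']$. Monotonicity of $F$ gives
$$\ell_s\ge\psi(F(a'))\,\hat g(a'),\qquad L^\circ\le\ell_s+\psi(F(a'))\,(1-\hat g(a')). \tag{4}$$

**Lemma 5.5.** *For every $s\in\mathcal S$,*
$$\ell_s\le\hat L(s)+\frac{3\eta}w+\frac{\sqrt\eta}4,\qquad \psi(F(a'))\le\frac{\kappa\hat q}2+\frac{2\sqrt\eta}w .$$

*Proof.* Since $\psi(F)\le1$ and $\psi(F)\le(F-\alpha)_+/w$,
$$H(a,\hat t_\beta)\ge\int_{-\infty}^a\psi(F)\,d\hat g-\frac1w\int_{-\infty}^a(\alpha-F)_+\,d\hat g .$$
The set $\{t<a:F(t)<\alpha\}$ is an interval on which $\hat F>\alpha$. By Eq. (3), the Lebesgue integral of $\alpha-F$ over it is at most $2\eta$. Thus, the subtracted term is at most $\eta/(2w)$. Extending the first integral to $a'$ adds at most $\sqrt\eta/4$. Lemma 5.2 gives the first inequality.

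For $t\in[a,a']$, we have $\hat F(t)\le S_{k_\alpha-1}+\lambda\hat q\le\alpha+\lambda\hat q$. Averaging over this interval and using Eq. (3) yields $F(a')\le\alpha+\lambda\hat q+2\sqrt\eta$. ∎

**Theorem 5.6.** *Suppose that the Rademacher complexities of $\mathcal S$ under $p$ and $p^{\rm p}$ tend to zero. Let $s^*\in\mathcal S$ be tie-free with $L(s^*)<\kappa/4$. Then every first-crossing minimizer satisfies*
$$L(\hat s)\le\sqrt{\kappa L(s^*)}+o_P(1).$$

*Proof.* By Lemma 5.1, $\eta$ and $D_{\rm p}$ are $o_P(1)$. The training scores of $s^*$ are almost surely distinct, so $|\hat F(\hat t_\beta)-\beta|\le m$. The Glivenko–Cantelli theorem for this fixed function gives $E_\beta(\hat t_\beta)\le|F(\hat t_\beta)-\beta|=o_P(1)$. Hence, $\hat L(s^*)\le L(s^*)+o_P(1)$ by Lemma 5.2.

Now take $s=\hat s$. Lemma 5.5 gives $\ell_s\le L(s^*)+o_P(1)$, so $\ell_s\le\kappa/4$ with probability tending to one. Let $h=\min\{\psi(F(a')),\kappa\hat q/2\}$. Since $\sigma(0)=1/2$, we have $\hat g(a')\ge\hat q/2\ge h/\kappa$. Eq. (4) and Lemma 5.5 then give
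$$\ell_s\ge\frac{h^2}\kappa,\qquad L^\circ\le\ell_s+h-\frac{h^2}\kappa+\frac{2\sqrt\eta}w .$$
The function $h-h^2/\kappa$ increases on $[0,\kappa/2]$, and $h\le\sqrt{\kappa\ell_s}\le\kappa/2$. Therefore, $L^\circ\le\sqrt{\kappa\ell_s}+2\sqrt\eta/w$, and Lemma 5.2 completes the proof. ∎

### 5.4 Lower Bounds for First-crossing Minimizers

We next construct a linear ball on which these inequalities are nearly equalities. Let $\beta\le1/4$, $h\in(0,1)$, $q\in(0,1]$, $\ell\in(hq/2,1/2)$, and $\epsilon_0>0$. Choose, in this order:

- $\mu\in(0,1]$ with $\sigma(-10\mu)\ge\ell$;
- $\Gamma>0$ with $\sigma(\Gamma)\ge1-\epsilon_0$ and $\ell\sigma(\Gamma)>hq/2$;
- $B\ge4$ with $\sigma(-B)\le\epsilon_0$ and $hq/2+3\sigma(3-B)/w<\ell\sigma(\Gamma)$.

Put $K=16+3\Gamma/\mu$, $I_0=[-2,-1]$, and $I_1=[K,K+1]$.

Each instance has a signal $z\in\mathbb R^2$. For a positive, $z$ is uniform on $A=\{0\}\times[0,1]$ with probability $q$, and uniform on $\{1\}\times[0,1]$ otherwise. For a negative, it is uniform on one of four squares:

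| Square | Probability |
|---|---|
| $Q_1=I_1\times I_0$ | $\alpha+hw$ |
| $Q_2=I_0\times I_1$ | $\alpha+\ell w$ |
| $Q_3=(-I_1)\times(-I_1)$ | $\beta$ |
| $Q_4=I_0\times I_0$ | the remainder, which exceeds $\beta$ |

The instance is $x=(z,\mu\xi/B)$, where $\|\xi\|\le1$ and $\xi$ is independent of the signal and the label. The law of $\xi$ may depend on the sample sizes. Let $\mathcal S$ consist of the functions $\langle(\theta,\omega),x\rangle$ with $\|(\theta,\omega)\|\le B$. After rescaling, this is a linear ball whose radius does not depend on $\xi$.

**Lemma 5.7.** *The function $s^*=Bz_2$ is tie-free, with ${\rm pAUC}(s^*)=1-\ell$ and $L(s^*)\le\ell+\epsilon_0$.*

*Suppose that, for some $\delta>0$ and with probability tending to one, some open halfspace in $\xi$ selects training instances in $A$ whose weights sum to at most $-hw-\delta$. Then, with probability tending to one, every first-crossing minimizer satisfies*
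$${\rm pAUC}(\hat s)\le1-h,\qquad L(\hat s)\ge h-\epsilon_0 .$$

*Proof.* Under $s^*$, the square $Q_2$ lies above all positives and the other squares lie at least $B$ below them. This proves the first claim. The $o_P(1)$ terms below are uniform over $\mathcal S$ and over the law of $\xi$, by Lemma 5.1.

We first exhibit a small empirical loss. Take $\theta=(B-1,0)$. Let $\omega$ be the inward normal of the halfspace, scaled so that $\|\omega\|\le1$ and its contribution to each score is at most $\zeta\le1$ in absolute value. The scores form three groups: $Q_1$ and the positives outside $A$ score at least $B-2$, the instances in $A$ score in $[-\zeta,\zeta]$, and all others score at most $2-B$.

The total weights of the first two groups are $\alpha+hw+o_P(1)$ and $o_P(1)$. The selected instances come first in $A$ and bring the partial sum below $\alpha$. At the end of $A$, the sum is still below $\beta$. Thus, $\hat t_\alpha\le\zeta$ and $\hat t_\beta\le2-B$ with probability tending to one. Since $F\le\alpha+hw$ on $[2-B,\infty)$,
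$$H(\hat t_\alpha,\hat t_\beta)\le\Big(1+\frac1w\Big)\hat g(2-B)+h\,\hat g(\zeta)\le\frac{3\sigma(3-B)}w+hq\,\sigma(2\zeta)+o_P(1).$$
Letting $\zeta\to0$ and using Lemma 5.2, we obtain
$$\inf_{\mathcal S}\hat L\le\frac{hq}2+\frac{3\sigma(3-B)}w+o_P(1). \tag{5}$$

Now consider any $s\in\mathcal S$, and let $M=\|\theta\|_\infty$. The term involving $\xi$ changes each score by at most $\mu$.

*Case 1: $M\le\mu$.* All positives and all of $Q_4$ score in $[-5\mu,5\mu]$. If $v_k<-5\mu$, they all precede instance $k$, so $S_{k-1}\ge p^{\rm n}(Q_4)-o_P(1)>\alpha$. Hence, $\hat t_\alpha\ge-5\mu$. Since $\psi(F)=1$ below $-5\mu$, Lemma 5.5 gives
$$\hat L(s)\ge\hat g(-5\mu)-o_P(1)\ge\ell-o_P(1).$$

*Case 2: $M>\mu$ and $\theta_2\ge M/3$.* Every score in $Q_2$ exceeds every positive score by at least
$$(K-1)M/3-3M-2\mu\ge(K-16)\mu/3=\Gamma .$$
Thus, $L(s)\ge\ell\sigma(\Gamma)$. Moreover, the positive scores have density at most $3/\mu$. Majorize the indicator of $[a,a']$ by a trapezoid with ramps of width $\sqrt\eta$. It is a sum of four functions $\pm(\,\cdot-t)_+/\sqrt\eta$, so
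$$\hat q\le9\sqrt\eta/\mu+4D_{\rm p}/\sqrt\eta=o_P(1),$$
where we used $D_{\rm p}\le\eta/\lambda$. Eq. (4) and Lemmas 5.2 and 5.5 give $\hat L(s)\ge L(s)-o_P(1)\ge\ell\sigma(\Gamma)-o_P(1)$.

*Case 3: $M>\mu$ and $\theta_2<M/3$.* If $\theta_1\ge M/3$, the computation in Case 2 puts $Q_1$ at least $\Gamma$ above all positives. Otherwise, $\theta_1+\theta_2\le-2M/3$, and $Q_3$ lies above them by at least $2KM/3-4M-2\mu\ge\Gamma$. Either square has mass at least $\alpha+hw$. Thus, ${\rm pAUC}(s)\le1-h$ and $L(s)\ge h\sigma(\Gamma)\ge h-\epsilon_0$.

By Eq. (5) and the choice of $B$, the minimizer belongs to Case 3 with probability tending to one. ∎

**Theorem 5.8.** *Let $\beta\le1/4$, $0<\ell<\min\{1/\kappa,\kappa/4\}$, and $\epsilon>0$. There are a fixed distribution and a fixed linear ball containing a tie-free $s^*$ with*
$${\rm pAUC}(s^*)=1-\ell,\qquad L(s^*)\le\ell+\epsilon,$$
*such that, with probability tending to one, every first-crossing minimizer satisfies*
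$${\rm pAUC}(\hat s)\le1-\sqrt{\kappa\ell}+\epsilon,\qquad L(\hat s)\ge\sqrt{\kappa\ell}-\epsilon .$$

*Proof.* Take $q=2\sqrt{\ell/\kappa}$, $\epsilon_0=\epsilon/2$, and $h\in(0,\sqrt{\kappa\ell})$ within $\epsilon/2$ of $\sqrt{\kappa\ell}$. Then $h,q<1$, $hq/2<\ell<1/2$, and $\lambda q>hw$.

Let $\xi=((u/2)^j)_{j\ge1}$ with $u$ uniform on $[0,1]$. We use the classical neighborliness of this curve (Gale, 1963). Up to an additive constant, the polynomial $-\prod_{i=1}^{N^{\rm p}}(u-u_i^{\rm p})^2$ is a linear functional of $\xi$. It vanishes at the labeled positives and is almost surely negative at all unlabeled instances. A halfspace therefore selects exactly the labeled instances in $A$, whose total weight is $-\lambda q+o_P(1)$. Apply Lemma 5.7. ∎

Thus, the bound in Theorem 5.6 cannot be improved in this range. The example is a kernel classifier in only three input variables, $(z_1,z_2,u)$. Every nonzero function in it also has atomless negative scores, as Kumagai et al. (2026) assume: either $\theta\ne0$, or the score is a nonconstant analytic function of $u$.

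**Theorem 5.9.** *Let $\beta\le1/4$ and $0<\epsilon<\min\{1/5,\kappa/40\}$. There are a radius $R$, independent of $d$, and a distribution on each $\mathbb R^{d+2}$ with the following property. If $N,N^{\rm p}\to\infty$ and*
$$N^{\rm p}\le d\,\big(\kappa/(40\epsilon)\big)^2,$$
*then, with probability tending to one, every first-crossing minimizer over the linear ball of radius $R$ is suboptimal by at least $\epsilon$ in both pAUC and $L$.*

*Proof.* Take $q=1$, $h=4\epsilon$, $\ell=5\epsilon/2$, and $\epsilon_0=\epsilon/4$. Let $\xi$ be a uniformly random standard basis vector of $\mathbb R^d$. A halfspace selects the basis vectors that occur more than $N^{\rm p}/d$ times among the labeled positives. Since the unlabeled sample is independent of this choice, the selected weight in $A$ is $-\lambda Y+o_P(1)$. Here, $Y$ is the total variation distance between the labeled empirical law of $\xi$ and its true law.

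Let $Z$ be a centered ${\rm Binomial}(N^{\rm p},1/d)$ variable with variance $v$. Hölder's inequality and $\mathbb EZ^4\le v+3v^2$ give $\mathbb E|Z|\ge v/\sqrt{1+3v}$. Therefore,
$$\mathbb EY=\frac{d\,\mathbb E|Z|}{2N^{\rm p}}\ge\frac{1-1/d}{2\sqrt{1+3N^{\rm p}/d}}\ge\Big(1-\frac1d\Big)\frac{10\epsilon}\kappa .$$
Changing one observation changes $Y$ by at most $1/N^{\rm p}$, so $Y=\mathbb EY+o_P(1)$. Since $d\to\infty$, we obtain $\lambda Y\ge5w\epsilon-o_P(1)$, whereas $hw=4w\epsilon$. Apply Lemma 5.7. ∎

An error of order $\frac{\pi}{w(1-\pi)}\sqrt{d/N^{\rm p}}$ thus survives both smoothing and a norm bound, however many unlabeled instances are available. Up to a logarithm and the factor $\pi$, this is the positive-sample term in the VC bound of Kumagai et al. (2026).

### 5.5 Effect on Gradient Descent

Theorem 5.6 protects global minimizers when some function has very small loss. Gradient descent has no such protection.

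Here, we follow the formulas of Kumagai et al. (2026) literally: each step selects all batch instances with scores in $[\hat t_\beta,\hat t_\alpha]$ and differentiates only the sigmoids. We train a linear function from zero by gradient descent with arbitrary positive step sizes. Each batch contains all labeled positives and $U$ distinct unlabeled instances, whose indices are chosen independently of the data.

**Theorem 5.10.** *Let $\beta\le1/4$ and $\kappa>2$. There are a constant $c=c(\alpha,\beta,\pi)>0$ and, for each $d$, a distribution on the unit ball of $\mathbb R^{d+2}$ such that:*

*(a) Some unit vector scores every positive at least $1/6$ above every negative.*

*(b) With probability at least $1-NN^{\rm p}/d-(T+1)e^{-cU}$, each of the iterates $1,\dots,T$ has pAUC at most $N^{\rm p}/d$. If $U=N$, this holds for all iterates with probability at least $1-NN^{\rm p}/d-3e^{-cN}$.*

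*(c) Let $U=N$, fix a step size $\tau\in(0,1]$, and let $N,N^{\rm p}\to\infty$ with $NN^{\rm p}/d\to0$. If the second step instead uses the window of Section 4.2, then the second iterate has pAUC one with probability tending to one.*

*Proof.* Since $w<\lambda$, we can choose $\nu$ with $\beta<\nu<\min\{\alpha+\lambda,1/3\}$. Take unit vectors $z_{\rm h},z_{\rm e}\in\mathbb R^2$ with
$$\langle z_{\rm h},z_{\rm e}\rangle=-\phi,\qquad \phi=\frac{\nu+w/2}{1-\nu}\le\frac{11}{16}.$$
Let $V$ be uniform on $[1/2,1]$. A negative is $(Vz_{\rm h},0)$ with probability $\nu$ and $(Vz_{\rm e},0)$ otherwise. We call these *hard* and *easy*, respectively. A positive is $(0,e_J)$ with $J$ uniform on $\{1,\dots,d\}$. Write the parameter as $(\theta,\omega)$.

(a) The unit vector along $-(z_{\rm h}+z_{\rm e},0)$ gives a gap of at least $\frac12\sqrt{(1-\phi)/2}>1/6$.

(b) Except with probability $NN^{\rm p}/d$, no unlabeled positive shares its coordinate with a labeled positive. We show that the following invariant holds after every step:
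$$\langle\theta,z_{\rm h}\rangle>0>\langle\theta,z_{\rm e}\rangle,\qquad \omega_j>0\ \text{ exactly for the labeled coordinates } j. \tag{6}$$

At zero, all instances are selected and the gradients of the positive–positive terms cancel. A step of size $\tau$ gives $\tau(\bar x^{\rm p}-\bar x)/(4w(1-\pi))$, where $\bar x^{\rm p}$ and $\bar x$ are the batch means. The condition on $\omega$ follows, and
$$\mathbb E\frac{\langle\theta,z_{\rm h}\rangle}{\tau}=\frac3{32},\qquad \mathbb E\frac{\langle\theta,z_{\rm e}\rangle}{\tau}=-\frac{3(1-\nu-\nu\phi)}{16w}\le-\frac{21}{64}. \tag{7}$$
By Hoeffding's inequality, both signs are as required except with probability $2e^{-cU}$. Likewise, in each later batch, the fraction of hard negatives among the unlabeled instances is at most $(1-\pi)(\alpha+\lambda)$ except with probability $e^{-cU}$. When $U=N$, this is a single event.

Under Eq. (6), the instances with positive scores are exactly the hard negatives and the labeled positives. Thus, $\hat F(0)\le\alpha$. Some batch score is nonpositive, since otherwise $\hat F(0)=1$. The largest such score has the same estimated FPR as zero, so $\hat t_\alpha\le0$.

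The window therefore contains only unlabeled positives and easy negatives. The update adds a nonnegative multiple of $-z_{\rm e}$ to $\theta$, raises the labeled coordinates of $\omega$, and raises no others. This preserves Eq. (6).

Finally, negatives of mass $\nu>\beta$ have positive scores, whereas a new positive has a positive score with probability at most $N^{\rm p}/d$. This bounds the pAUC.

(c) The mean of $k$ independent vectors, each zero or a uniform basis vector, has expected squared norm at most $1/k+1/d$. Thus, $\|\omega\|=o_P(1)$ after the first step. By Eq. (7) and concentration, the hard scores lie in $[0.04\tau,0.095\tau]$ with probability tending to one.

Below these scores, $\hat F\ge\nu-o_P(1)>\beta$ outside $[-\|\omega\|,\|\omega\|]$, and $\hat F$ is bounded inside that interval. Hence, $\hat\rho_\alpha$ and $\hat\rho_\beta$ are minimized at hard negatives. The window consists of hard negatives of total weight $w+o(1)$.

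Since $0.249\le\sigma'\le0.25$ on $[-0.1,0.1]$, the second step subtracts $\tau c'z_{\rm h}$ from $\theta$, with $c'\in[0.12,0.26]$. It leaves $\|\omega\|=o_P(1)$. Both inner products in Eq. (7) are now negative and bounded away from zero, so every positive outranks every negative. ∎

### 5.6 Limit of Rank-based Threshold Rules

Call a rule *rank-based* if, given $\alpha,\beta,\pi$ and the sample sizes, its window is a function of which sorted positions hold labeled positives. This includes the first crossing, the last crossing, and thresholds obtained from any monotonization of the sequence $(S_k)$ alone.

**Theorem 5.11.** *Let $\beta\le1/4$. There is a fixed distribution such that, over the linear ball of radius $11$, every rank-based rule satisfies*
$$\sup_{s\in\mathcal S}|\hat L_{i(s),j(s)}(s)-L(s)|\ge\frac1{100}\min\Big\{1,\frac\kappa6\Big\}$$
*with probability tending to one.*

*Proof.* Put $\nu=\min\{w,\lambda/3\}$. Let $x=(z,\xi)$, with $\xi$ as in Theorem 5.8. Positives have $z=0\in\mathbb R^4$. Negatives have $z=e_1,e_2,e_3,e_4$ with probabilities $\beta-\nu,\ \nu,\ \nu,\ 1-\beta-\nu$. Let $n_r$ be the number of training instances with $z=e_r$.

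The training vectors $\xi$ are almost surely linearly independent, by the Vandermonde determinant. An arbitrarily small $\omega$ can therefore impose any strict order among instances with the same $z$. We compute losses in the limit $\omega\to0$, keeping this order fixed.

Take $\theta=(5,\theta_2,\theta_3,-5)$ in one of two families:

- In the first, $(\theta_2,\theta_3)\in\{(3,1),(4,1),(3,2)\}$, and the labeled positives precede all unlabeled positives.
- In the second, $(\theta_2,\theta_3)\in\{(-1,-3),(-2,-3)\}$, and exactly $n_2+n_3$ unlabeled positives precede the block of labeled positives.

The second order is available with probability tending to one because $2\nu<\lambda$. Since $\|\theta\|<9$ and $\|x\|^2\le4/3$, all five functions lie in the rescaled ball. Their losses are
$$L=(1-\nu/w)\,\sigma(5)+(\nu/w)\,\sigma(\theta_2).$$

Each function ranks $n_1+n_2+n_3$ unlabeled instances first, followed by all labeled positives. All five thus receive the same window $W$. Let $Z_1$ and $Z_2$ be the positions of $e_2$ and $e_3$ in the first family, and let $Z_3$ be the positions of $e_2$ in the second. These blocks occur in this order. Since $W$ is an interval, it misses $Z_1$, misses $Z_3$, or contains $Z_2$.

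In the first two cases, changing $\theta_2$ within the corresponding family leaves the estimate unchanged and changes $L$ by at least $(\sigma(4)-\sigma(3))\nu/w>0.029\,\nu/w$. In the third case, changing $\theta_3$ from $1$ to $2$ leaves $L$ unchanged and changes the estimate by $(\sigma(2)-\sigma(1))\,mn_3/w$, where $mn_3=\nu+o_P(1)$. In each case, one of the two functions has error greater than $\nu/(100w)$. ∎

Theorem 5.11 concerns uniform estimation. It does not assert that minimization fails for every rank-based rule.

## 6 Conclusion

We showed that, for $\beta\le1/4$ and $0<\ell<\min\{1/\kappa,\kappa/4\}$, first-crossing thresholds turn an attainable smoothed loss $\ell$ into a worst-case limiting loss of exactly $\sqrt{\kappa\ell}$ over norm-bounded classes. Quantile-loss thresholds remove this gap at the same order of computational cost. Our examples are worst-case constructions in which many positives receive nearly equal scores. We have not determined how often this occurs on real data, and Theorem 5.10 does not cover Adam or random initialization.
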